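\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newcommand{\bX}{\mathbf X}
\newcommand{\bW}{\mathbf W}
\newcommand{\bD}{\mathbf D}
\newcommand{\bA}{\mathbf A}
\newcommand{\bR}{\mathbf R}
\newcommand{\bw}{\mathbf w}
\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\T}{\mathrm T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the recovery of portfolio returns from high-frequency data\\
with unordered multiple transactions}
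\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several transactions share a time stamp, their order is lost, and the usual remedy is to
average their prices. We ask whether a large cross-section of stocks can reveal what happened
inside the stamp. For correlated Brownian log prices with $L$ equally spaced transactions per
stamp, we show that it can. Each stock's prices are sorted and multiplied by a fixed matrix,
obtained by inverting the Burnside Markov kernel. The output equals the returns in their true
order plus an error that diversifies across stocks. For a portfolio with diversification ratio
$\lambda$ and an arbitrary integrated covariance (ICV) matrix whose cubed correlations are
summable, the relative mean squared error is $O(\log(\lambda\wedge L)/\lambda)$. A matching lower
bound shows that the logarithm cannot be removed. The portfolio's tick-by-tick returns can be
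recovered when $\lambda\gg L\log L$, and in general not when $\lambda=O(L)$. Finally, in an
equicorrelated market with a large enough spike, the leading eigenvalue of the ICV matrix is
estimated at the same rate as from ordered data, which no function of the averaged prices can do.
\end{abstract}

\section{Introduction}

Consider $p$ stocks whose log prices follow
\[
d\bX(t)=\boldsymbol\mu_t\,dt+\boldsymbol\Theta_t\,d\bW(t),\qquad t\in[0,1].
\]
The risk of a portfolio $\bw$ is measured through the integrated covariance (ICV) matrix
$\bSigma=\int_0^1\boldsymbol\Theta_t\boldsymbol\Theta_t^\T dt$. The process is in the class
$\mathcal C$ of \citet{ZL} if $\boldsymbol\Theta_t$ is a scalar process $\gamma_t$ times a fixed matrix.

Realized estimators of $\bSigma$ are built from consecutive returns, but exchanges often report
many transactions under one time stamp and in no particular order. \citet{WXZ} count about 180
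per second for Apple just after an opening. In one dimension, \citet{JLK} and \citet{LKJ} deal
with this by averaging the prices in each stamp. \citet{WXZ} carry this approach to high
dimensions and find the limiting spectrum of the time-variation adjusted realized covariance
matrix built from the averaged increments $\Delta\overline{\bX}_i$.

Suppose there are $n$ stamps with $L$ transactions each, and let $\bX_j$ be the log price at the
$j$th transaction. Then
\begin{equation}\label{eq:D}
\Delta\overline{\bX}_i=\frac1L\sum_{j=1}^L\bD_{i,j},\qquad
\bD_{i,j}:=\bX_{(i-1)L+j}-\bX_{(i-2)L+j},\qquad 2\le i\le n .
\end{equation}
Each $\bD_{i,j}$ is a return over the length of one stamp. Their mean does not depend on the
order, whereas the individual terms do. Our question is the following.
\begin{quote}
Every stock is shuffled separately, and nothing links a trade in one stock to a trade in another.
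Can the $L$ individual returns $\bw^\T\bD_{i,j}$ of a large portfolio nevertheless be recovered?
\end{quote}

The simplest case shows why this might be possible. Let $S_1,S_2,S_3$ be consecutive values of
a Gaussian random walk, and let $x_1<x_2<x_3$ be the same values sorted. We shall see that
\[
4(x_1-2x_2+x_3)=(S_1-2S_2+S_3)+e ,
\]
where $e$ is uncorrelated with the walk. If two stocks have correlation $\rho$, their errors $e$
have correlation at most $|\rho|^3$ in absolute value. In a large portfolio of weakly correlated
stocks, the term that depends on the order therefore survives, while the errors average out.

Earlier work on lost order that we know of addresses other problems. \citet{TTN} reorder
snapshots of a linear diffusion by using the irreversibility of its drift, and \citet{AT} match
a shuffled vector autoregression to a correlated ordered one. In both, each vector is observed
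intact. Here there is no drift and no ordered reference, and the vectors are broken up.

Several of our ingredients are known. The law of the rank of $S_t$ follows from the arcsine law
of \citet{SA}; see also \citet{Port}. The resulting matrix coincides with the transition matrix
of the Burnside process \citep{Dia}, which was diagonalized by \citet{DZ}. Treating a nonlinear
function of a Gaussian input as a linear term plus uncorrelated noise goes back to \citet{Bus}.
Gaps between the order statistics of a walk are studied by \citet{SM} and \citet{DMS}, and
Brownian motion given its occupation measure by \citet{WY}. To our knowledge, the recovery
problem, its solution by inverting the Burnside kernel, and the rates below are new.

We first construct an estimator of $\bD_{i,j}$ that treats the stocks one at a time and uses no
knowledge of $\bSigma$, and we bound its risk for every ICV matrix and every portfolio. We then
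prove that the bound is of the optimal order, by rearranging the price path in ways that leave
the unordered prices unchanged. Finally, we show that the recovered information improves the
rate at which the leading eigenvalue of $\bSigma$ can be estimated.

Throughout, $|\cdot|$ and $\ip\cdot\cdot$ are the Euclidean norm and inner product, $\|\cdot\|$ is
the spectral norm, $\|V\|_a=(E|V|^a)^{1/a}$, and $\bR^{\circ s}$ is the entrywise $s$th power of
$\bR$. The letters $c,C$ denote positive absolute constants that may change between occurrences.
A \emph{standard walk} is $S_t=\xi_1+\dots+\xi_t$ with independent $N(0,1)$ steps, and $\phi$ is
the $N(0,1)$ density.

Section \ref{sec:main} contains the estimator and the upper and lower bounds. Section
\ref{sec:eig} treats the leading eigenvalue, and Section \ref{sec:con} concludes. All proofs are
in the appendices.

\section{Main results}\label{sec:main}

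We work under the following assumptions.
\begin{itemize}
\item[(A.i)] $\bX(t)=\bSigma^{1/2}\bW(t)$ for a positive definite matrix $\bSigma$.
\item[(A.ii)] All stocks trade at the times $j/(nL)$, where $n,L\ge2$, and $\bX_j=\bX(j/(nL))$.
\item[(A.iii)] The data are the unordered sets
$\mathcal T_i^{(q)}=\{X^{(q)}_{(i-1)L+j}:1\le j\le L\}$ for $1\le i\le n$ and $1\le q\le p$.
\end{itemize}
Assumptions (A.i) and (A.ii) form the basic model with which \citet[Section 1]{WXZ} exhibit the
effect of multiple transactions. Remark \ref{rmk:robust} discusses time-varying volatility.

For a stamp $i\ge2$ and a portfolio $\bw\neq0$, the risk of an estimator
$\hat d=(\hat d_1,\dots,\hat d_L)$ is
\[
\cR(\hat d)=\frac{n}{\bw^\T\bSigma\bw}\cdot\frac1L\sum_{j=1}^L E\big(\hat d_j-\bw^\T\bD_{i,j}\big)^2 .
\]
The estimator $0$ has risk $1$. The averaged increment has covariance $(2+L^{-2})\bSigma/(3n)$
\citep{Work}, so $\hat d_j=\bw^\T\Delta\overline\bX_i$ has risk $(1-L^{-2})/3$, however large $p$ is.

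\subsection{The sorted-price estimator}

Let $Q_0,\dots,Q_{m-1}\in\mathbb R^m$ be the orthonormal polynomials on $\{1,\dots,m\}$, that is,
the discrete Chebyshev polynomials. Put $u_k=\binom{2k}{k}4^{-k}$ and
\[
\bA_{m,K}:=\sum_{0\le k\le K,\ 2k<m}u_k^{-2}\,Q_{2k}Q_{2k}^\T .
\]
Write $\mathcal T^\uparrow$ for the vector that lists a set $\mathcal T$ in increasing order.
Given an integer $1\le K\le L$, the \emph{sorted-price estimator} $\widehat\bD_{i,j}$ has entries
\begin{equation}\label{eq:est}
\widehat D^{(q)}_{i,j}:=
2\Big[\bA_{2L,K}\big(\mathcal T^{(q)}_{i-1}\cup\mathcal T^{(q)}_i\big)^\uparrow\Big]_{L+j}
-2\Big[\bA_{L,K}\big(\mathcal T^{(q)}_{i-1}\big)^\uparrow\Big]_j .
\end{equation}
With $K=0$ this formula would return $\Delta\overline\bX_i$ for every $j$. Averaging is thus the
first term of an expansion.

Let $\bR$ be the correlation matrix of $\bSigma$, and define
\[
\lambda:=\frac{\bw^\T\bSigma\bw}{\sum_q w_q^2\Sigma_{qq}},\qquad
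\kappa:=\|\bR^{\circ3}\|\le\max_q\sum_{q'}|R_{qq'}|^3 .
\]
We call $\lambda$ the diversification ratio of $\bw$. Its maximum over $\bw$ is the largest
eigenvalue of $\bR$.

\begin{thm}\label{thm:upper}
Suppose that (A.i)--(A.iii) hold. For all $\bSigma$, $\bw$ and $1\le K\le L$,
\[
\cR\big(\bw^\T\widehat\bD_{i,\cdot}\big)\le
C\,\frac{\kappa\log(2K)}{\lambda}+\frac CK\,\mathbf 1\{K<L\}.
\]
In particular, if $\lambda\ge2$ and $K=\lceil\lambda\rceil\wedge L$, the risk is at most
$C\kappa\log(\lambda\wedge L)/\lambda$.
\end{thm}

\begin{rmk}
The estimator does not find the order of the trades in any single stock, for which $\lambda=1$.
With $K=L$, the error $\widehat D^{(q)}_{i,j}-D^{(q)}_{i,j}$ is uncorrelated with all prices, and its
correlation across stocks is at most $|R_{qq'}|^3$ in absolute value. The gain comes entirely
from the dimension.
\end{rmk}

\begin{rmk}\label{rmk:robust}
Sorting is a Euclidean contraction and $\|\bA_{m,K}\|\le4K$. Hence, if each price of stock $q$ in
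the two stamps is perturbed by at most $\eta(\Sigma_{qq}/n)^{1/2}$ in $L^2$, then $\cR^{1/2}$
changes by at most $CK\eta(p/\lambda)^{1/2}$. Consider a driftless class $\mathcal C$ process
whose $\gamma_t$ is a fixed positive Lipschitz function. Freezing $\gamma_t$ over the two stamps
gives $\eta=O(1/n)$. So Theorem \ref{thm:upper} persists, with a constant depending on $\gamma$,
as long as $K\sqrt p=O(n)$.
\end{rmk}

\subsection{Optimality and tick-by-tick returns}

For the lower bound we take the equally weighted index of an equicorrelated market.
\begin{itemize}
\item[(B)] $\bSigma=\sigma^2\{(1-r)\mathbf I_p+r\mathbf 1\mathbf 1^\T\}$ with $0<r<1$, and
$\bw=p^{-1/2}\mathbf 1$.
\end{itemize}
Here $\lambda=1+(p-1)r$ and $\kappa=1+(p-1)r^3$. In particular $\kappa\le2$ whenever
$\lambda\le p^{2/3}$. This covers the growth $\|\bSigma\|=O(p^\delta)$, $\delta<1/2$, that is
allowed by \citet{ZL} and \citet{WXZ}.

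\begin{thm}\label{thm:lower}
Suppose that (A.i)--(A.iii) and (B) hold, and let $0<\epsilon<1$. There is a constant $C_\epsilon$
such that, if $\lambda L\le p^{1-\epsilon}$ and $\lambda\wedge L\ge C_\epsilon$, then every estimator
$\hat d$ satisfies
\[
\cR(\hat d)\ge c\,\epsilon\,\frac{\log(\lambda\wedge L)}{\lambda}.
\]
This holds even if $\hat d$ uses all stamps and the values of $\sigma$ and $r$.
\end{thm}

If also $\lambda\le p^{2/3}$, the two theorems show that the optimal risk has the exact order
$\log(\lambda\wedge L)/\lambda$, and that \eqref{eq:est} attains it.

\begin{rmk}
Under (B) we may write $X^{(q)}=\sigma(\sqrt r\,F+\sqrt{1-r}\,B^{(q)})$ with independent Brownian
motions $F,B^{(1)},\dots,B^{(p)}$. From fully ordered data, the best risk for the returns of the
market factor $F$ is $(1-r)/\lambda$. From unordered data, in the range just described, it is of
order $\log(\lambda\wedge L)/\lambda$. For the market factor, losing the order costs exactly one
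logarithm.
\end{rmk}

One can go down to the returns $z_t=\bw^\T(\bX_t-\bX_{t-1})$ between successive transactions. Let
$\cR'(\hat z)=\sum_{t=1}^{nL}E(\hat z_t-z_t)^2/\bw^\T\bSigma\bw$, so that $\cR'(0)=1$.

\begin{cor}\label{cor:tick}
Suppose that (A.i)--(A.iii) hold and $p\to\infty$.
\begin{itemize}
\item[(i)] If $n\to\infty$ and $\lambda/(\kappa L\log L)\to\infty$, there is an estimator with
$\cR'\to0$.
\item[(ii)] If (B) holds, $\lambda\to\infty$, $\lambda=O(L)$ and $L=O(p^{1/3})$, then every
estimator has $\liminf\cR'>0$.
\end{itemize}
\end{cor}

An informal explanation of the scale $\lambda\approx L$ is as follows. If a price exceeds all
earlier prices in its stamp and is below all later ones, its rank equals its position in time.
A given trade in the middle of the stamp is such a point of increase with probability of order
$1/L$ \citep{Per}. So a fraction of order $1/L$ of the stocks report that trade in the right place.

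\section{Estimation of the leading eigenvalue of ICV}\label{sec:eig}

Assume (B) with $\sigma$ and $r$ unknown. The largest eigenvalue of $\bSigma$ is
$\lambda_1=\sigma^2\lambda$. The averaged prices are an invertible linear transform of $n$
independent $N(0,\bSigma)$ vectors. Their Fisher information about $\log\lambda_1$ is therefore
$n/2$, and they allow no better rate than $n^{-1/2}$. Ordered data would allow $(nL)^{-1/2}$.

For a set $\mathcal T$ of $L$ prices, and with the polynomials on $\{1,\dots,L\}$, let
\[
g(\mathcal T):=\Big(\frac{k}{Lu_k^{2}}\ip{Q_{2k}}{\mathcal T^\uparrow}\Big)_{1\le k\le K},\qquad
\nu:=\sum_{k=1}^K\frac{k^2}{L^2}\sum_{j=1}^L\Big(\sum_{l\le j}Q_{2k}(l)\Big)^2 .
\]
Let $\bar g_i$ be the mean of $g(\mathcal T_i^{(q)})$ over $q\le p/2$, and $\bar g_i'$ the mean over
$q>p/2$. Define
\[
\hat\lambda_1:=\hat\sigma^2+\frac{(p-1)L}{\nu}\sum_{i=1}^n\ip{\bar g_i}{\bar g_i'},\qquad
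\hat\sigma^2:=\frac{3n}{(2+L^{-2})(n-1)}\sum_{i=2}^n\big(\Delta\overline X_i^{(1)}\big)^2 .
\]

\begin{thm}\label{thm:eig}
Suppose that (A.i)--(A.iii) and (B) hold with $p\ge9$ and $2\le\lambda\le\sqrt p$. If
$1\le K\le L/6$ and $K^2\log(2K)\le\lambda$, then
\[
E\big(\hat\lambda_1/\lambda_1-1\big)^2\le\frac{C}{nK}+\frac{C}{pK^2}.
\]
\end{thm}

Take $n=O(p)$, as is usual in the high-dimensional setting. Then $\hat\lambda_1$ improves on the
rate $n^{-1/2}$ as soon as $\lambda\wedge L\to\infty$. If $\lambda\ge L^2\log L$, the choice
$K=\lfloor L/6\rfloor$ gives the ordered-data rate $(nL)^{-1/2}$.

\section{Conclusion}\label{sec:con}

The order of multiple transactions is lost for each stock, but the path of a diversified
portfolio inside the stamp can still be read from the sorted prices. We have found the optimal
order of the error and an explicit estimator that attains it.

Some points are not settled. A factor $\log L$ separates the two parts of Corollary
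\ref{cor:tick}, and we do not claim that the condition on $K$ in Theorem \ref{thm:eig} is sharp.
For a small fixed correlation $r$ and $p\to\infty$, Theorem \ref{thm:upper} gives a risk
$O(r^2\log(1/r))$ rather than consistency. Microstructure noise, price rounding and asynchronous
trading are outside the model, and we have not tested the estimators on data.

\appendix

\section{Proof of Theorem \ref{thm:upper}}

We need two propositions. In both, $S=(S_1,\dots,S_m)$ is a standard walk, and
$x=(x_1,\dots,x_m)$ lists its values in increasing order. We set $x_j=x_m$ for $j>m$.

\begin{prop}\label{prop:gaps}
For $1\le d\le m$, the spacings $\delta_j=x_{j+d}-x_j$ satisfy
$E\sum_{j=1}^m\delta_j^2\le Cd^2\log(2m/d)$.
\end{prop}

\begin{proof}
The open interval $(x_j,x_{j+d})$ contains fewer than $d$ points of the walk.

\emph{Small spacings.} If $x_j=S_t$ and $\delta_j>y$, then the walk before time $t$ and the walk
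after time $t$ each visit $(S_t,S_t+y]$ fewer than $d$ times. Seen from $S_t$, these are
independent standard walks. By Lemma \ref{lem:visits}, for $y\le\sqrt d$ this has probability at
most $Cd^2/(y^2m_t)$, where $m_t=\sqrt{t(m+1-t)}$. Since $\sum_t m_t^{-1}\le C$,
\[
E\sum_j(\delta_j^2\wedge d)\le\sum_t\int_0^{\sqrt d}2y\Big(1\wedge\frac{Cd^2}{y^2m_t}\Big)dy
\le Cd^2\log(2m/d).
\]

\emph{Large spacings.} Suppose $\delta_j>\sqrt d$. The walk crosses $(x_j,x_{j+d})$, in one
direction or the other, in at most $d$ steps. The crossing lies in a time window
$[bd+1,(b+2)d]\cap[1,m]$ with $0\le b<b^*:=\lceil m/d\rceil$. Let $J_b$ be the interval spanned by
the walk in this window, and $O_b$ its length. The intervals $(x_j,x_{j+d})$ cover each point at
most $d$ times, so those contained in $J_b$ contribute at most $dO_b^2$ to $\sum\delta_j^2$.

Cut $J_b$, from the left, into cells of length $\sqrt d/2$. If $J_b$ contains a large spacing,
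then $O_b>\sqrt d$, and one of the at most $2O_b/\sqrt d$ full cells holds fewer than $d$ points.
Condition on the steps inside the window, and apply Lemma \ref{lem:visits} to the walks before
and after it. When $O_b>\sqrt d$, a given cell holds fewer than $d$ points with probability at
most $CO_b^2/\{d\sqrt{(b+1)(b^*-b)}\}$. As $EO_b^5\le Cd^{5/2}$,
\[
E\sum_j\delta_j^2\mathbf 1\{\delta_j>\sqrt d\}
\le\sum_{b<b^*}\frac{Cd^{-1/2}EO_b^5}{\sqrt{(b+1)(b^*-b)}}\le Cd^2 .\qedhere
\]
\end{proof}

\begin{prop}\label{prop:chaos}
Let $1\le K\le m$, and let $\Pi_{m,K}$ be the orthogonal projection onto the span of the $Q_{2k}$
with $k\le K$. Then
\[
\bA_{m,K}\,x=\Pi_{m,K}S+e ,
\]
where the chaos expansion of $e$ has only odd orders $s\ge3$, and $E|e|^2\le Cm^2\log(2K)$.
\end{prop}

\begin{proof}
Let $P_{tj}=P(S_t=x_j)$. By \citet{SA}, a standard walk has exactly $l$ negative values in $a$
steps with probability $u_lu_{a-l}$. Applying this before and after time $t$, with $u_l=0$ for $l<0$,
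\[
P_{tj}=\sum_l u_l\,u_{t-1-l}\,u_{j-1-l}\,u_{m-t-j+1+l}.
\]
This symmetric matrix is the Burnside kernel, and \citet[Theorem 1.2]{DZ} show that
\begin{equation}\label{eq:eigen}
PQ_{2k}=u_k^2Q_{2k}.
\end{equation}
For completeness, here is a short verification. The rank of $S_t$ is distributed as
$1+\mathrm{Bin}(t-1,V)+\mathrm{Bin}(m-t,V')$, with independent $\mathrm{Beta}(\frac12,\frac12)$
variables $V,V'$. Its $l$th moment is a polynomial in $t$ of degree at most $l$, and the
coefficient of $t^l$ is $E(V-V')^l$. Since $P$ is symmetric, $Q_l$ is an eigenvector with this
eigenvalue. Finally $V-V'$ has the law of $\sin\vartheta\sin\vartheta'$ for independent uniform
angles, and $E\sin^{2k}\vartheta=u_k$.

Gaussian integration by parts gives $E[x_j\xi_s]=\sum_{t\ge s}P_{tj}$. So the first chaos of $x$
is $PS$, and by \eqref{eq:eigen} the first chaos of $\bA_{m,K}x$ is $\Pi_{m,K}S$. Replacing $\xi$ by
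$-\xi$ turns $x_j$ into $-x_{m+1-j}$, and $Q_{2k}$ is invariant under $j\mapsto m+1-j$. Hence
$\bA_{m,K}x$ is an odd function of $\xi$ and has no even chaos.

To bound $e$, take $d=\lceil m/K\rceil$ and $\tilde x_j=d^{-1}(x_j+\dots+x_{j+d-1})$. Then
$|\tilde x_j-x_j|\le\delta_j$ and $\tilde x_{j+1}-\tilde x_j=\delta_j/d$. Use Bessel's inequality for
$x-\tilde x$, identity \eqref{eq:dirichlet} for $\tilde x$, and then Proposition \ref{prop:gaps}:
\begin{equation}\label{eq:coef}
E\sum_{l\le2K}l^2\ip{Q_l}{x}^2\le C\Big(K^2+\frac{m^2}{d^2}\Big)E\sum_j\delta_j^2\le Cm^2\log(2K).
\end{equation}
The term $k=0$ of $\bA_{m,K}x$ is linear in $\xi$. Therefore
$E|e|^2\le\sum_{1\le k\le K}u_k^{-4}E\ip{Q_{2k}}x^2$, and the claim follows from
$u_k^{-2}\le4k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Adding a constant to the prices of a stock does not change \eqref{eq:est}, so we may take $i=2$.
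Let $\xi^{(q)}\in\mathbb R^{2L}$ be the standardized steps of stock $q$, so that
$\operatorname{Cov}(\xi^{(q)},\xi^{(q')})=R_{qq'}\mathbf I$.

The projection onto all the $Q_{2k}$ sends $S_j$ to $(S_j+S_{m+1-j})/2$. Taking $m=2L$ at
position $L+j$ and $m=L$ at position $j$, as in \eqref{eq:est}, gives
\[
(S_{L+j}+S_{L+1-j})-(S_j+S_{L+1-j})=S_{L+j}-S_j .
\]
By Proposition \ref{prop:chaos}, the error of $\bw^\T\widehat\bD_{i,\cdot}$ therefore has two parts.

The first part comes from omitting the $Q_{2k}$ with $k>K$, and it vanishes if $K=L$. It is a
linear function of the walk $\bw^\T\bX_j$, whose steps have variance $\bw^\T\bSigma\bw/(nL)$. By
\eqref{eq:var}, it contributes at most $C\sum_{l>2K}l^{-2}\le C/K$ to the risk.

The second part is $(nL)^{-1/2}\sum_qv_qf(\xi^{(q)})$ with $v_q=w_q\Sigma_{qq}^{1/2}$. Here
$f=\sum_{s\ge3}f_s$ is the same function for all stocks, and $E|f|^2\le CL^2\log(2K)$. Taking the
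Schur product with a correlation matrix does not increase the spectral norm, so
$\|\bR^{\circ s}\|\le\kappa$ for $s\ge3$. By Lemma \ref{lem:gauss},
\[
E\Big|\sum_qv_qf(\xi^{(q)})\Big|^2=\sum_{s\ge3}v^\T\bR^{\circ s}v\,E|f_s|^2
\le C\kappa|v|^2L^2\log(2K).
\]
Since $|v|^2=\bw^\T\bSigma\bw/\lambda$, this part contributes at most $C\kappa\log(2K)/\lambda$.
\end{proof}

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:tick}}

Let $S_0=0,S_1,\dots,S_L$ be a standard walk. Let $\cM$ be the $\sigma$-field generated by $S_L$
and the unordered set $\{S_1,\dots,S_L\}$. Call a pair of positive integers $(t_0,d)$
\emph{admissible} if $[t_0,t_0+12d]\subset[L/4,3L/4]$. For such a pair define $\chi$ and $\psi$ by
\[
\sum_t\chi(t)z^t=z^{t_0}(1-z^d)^9\Big(\frac{1+z+\dots+z^{d-1}}{d}\Big)^2,\qquad
\psi(s)=\sum_{t=s-d}^{s-1}\chi(t).
\]
Then $\chi$ is supported in $[t_0,t_0+11d]$, $\max|\chi(t)|\le C/d$ and $|\psi|^2\le Cd$. Also,
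\begin{equation}\label{eq:chi}
\ip\psi\xi=\sum_t\chi(t)(S_{t+d}-S_t),\qquad
|\hat\chi(\theta)|\le C\big(|d\theta|^9\wedge|d\theta|^{-2}\big)\quad(|\theta|\le\pi),
\end{equation}
where $\hat\chi(\theta)=\sum_t\chi(t)e^{\mathrm it\theta}$. The main step is to show that the
unordered set keeps only a fraction $O(d/L)$ of the information in the direction $\psi$.

\begin{prop}\label{prop:info}
For every admissible pair, $\big\|E[\ip\psi\xi\mid\cM]\big\|_2^2\le Cd^2/L$.
\end{prop}

\begin{proof}
We exchange pieces of the path before and after the window $[t,t+d]$. This moves the window in
time without changing $\cM$, and the oscillation of $\chi$ then produces cancellation.

\emph{Step 1: marked paths.} Let $\Q$ be the product of counting measure on the marks
$t\in\{0,\dots,L-d\}$ and the law of the walk. For a marked path put $\Delta=S_{t+d}-S_t$, and
define two \emph{arms},
\[
Y_s=S_{t-s}-S_t\quad(0\le s\le a:=t),\qquad Y'_s=S_{t+d+s}-S_t\quad(0\le s\le a':=L-d-t).
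\]
Given $t$ and the steps in the window, they are independent standard walks started at $0$ and
$\Delta$. Let $M^\pm=\max(\pm Y)\wedge\max(\pm Y')$ and $y_0=C_0(\sqrt d+|\Delta|)$, where $C_0\ge4$
is a large absolute constant. As $y$ runs over $y_0,2y_0,4y_0,\dots$, the sets
\begin{gather*}
E_0=\{M^+\vee M^-\le y_0\},\\
E_y^+=\{y<M^+\le2y,\ M^-\le M^+\},\qquad E_y^-=\{y<M^-\le2y,\ M^+<M^-\}
\end{gather*}
partition the marked paths. We describe the construction on $E_y^+$. On $E_y^-$ it is applied to
$(-Y,-Y')$.

\emph{Step 2: exchanges.} We use the splitting device of \citet{Num}. Let $\alpha=\phi(2)$ and let
$k\in[y/2,y-1]$ be an integer. Suppose the step at which an arm first exceeds $k$ goes from
$u\in(k-1,k]$ to $v\in(k,k+1]$. Call it a candidate, and \emph{tag} it with probability
$\alpha/\phi(v-u)$, independently of other candidates. We include the tags in $\Q$. The joint density
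of the path and the tags is a product over steps. A tagged step contributes $\alpha$, an untagged
candidate contributes $\phi(v-u)-\alpha$, and any other step contributes $\phi(v-u)$.

Call $k$ a \emph{junction} if both arms have a tagged step at level $k$. For consecutive junctions
$k<k'$, each arm has a \emph{segment} running from the end of its tagged step at $k$ to the start
of its tagged step at $k'$. Let $\zeta$ and $\zeta'$ be the numbers of points in the two segments.
Call the pair \emph{short} if $\zeta,\zeta'\le d+1$ and both segments stay above $y/4$.

Exchanging the two segments of a short pair gives a marked path with mark $t+\zeta'-\zeta$.
A segment starts above $k$ while all earlier points of its arm are at most $k$, and it stays at
most $k'$. So candidates remain candidates and no new ones appear. The tagged steps at the two
ends still contribute $\alpha$ each. Since the positions relative to $S_t$ are merely permuted,
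the exchange preserves $\Q$.

The exchange also preserves the junctions, the short pairs, $\Delta$, and the last point of each
arm. Hence it preserves $S_L$ and the unordered set. It preserves $M^\pm$ too, because the
exchanged points lie strictly between $|\Delta|$ and $y$, and both arms exceed $y$.

The exchanges are thus commuting measure-preserving involutions. Let $U$ average a function over
all subsets of exchanges, and let $U$ be the identity on $E_0$. Then $U$ is a conditional
expectation for $\Q$, and it fixes $\Delta$ and every $\cM$-measurable function.

\emph{Step 3: reduction to one mark.} Put $\omega(t)=1+(t-t_0)^2/d^2$, so that
$\sum_t\omega(t)^{-1}\le Cd$. If $G$ is $\cM$-measurable and $EG^2=1$, then \eqref{eq:chi} and the
Cauchy--Schwarz inequality give
\[
\big(E[G\ip\psi\xi]\big)^2=\big(\Q[G\Delta\,U\chi]\big)^2
\le Cd\,\Q\big[\omega\Delta^2(U\chi)^2\big]=Cd\,\Q\big[\chi\,\Delta^2\,(U\omega)(U\chi)\big].
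\]
We have $\sum_t|\chi(t)|\le C$ and $E[\Delta^2y_0^2]\le Cd^2$. It therefore suffices to fix $t$ in
the support of $\chi$, condition on the steps in the window, and prove
\begin{equation}\label{eq:goal}
E\big[(U\omega)\,|U\chi|\big]\le\frac{Cy_0^2}{dL}.
\end{equation}
All probabilities in the rest of the proof are conditional in this way. Note that $a,a'\ge L/4$.

Extend the arms to infinite walks. Let $\tau,\tau'$ be the times at which they first exceed $y$,
and let $\cF$ be generated by the arms and tags up to these times. With the product and the sum
taken over short pairs, the variables
\[
\Phi(\theta)=\prod\big|\cos\{\theta(\zeta'-\zeta)/2\}\big|,\qquad Z=\sum(\zeta+\zeta')
\]
are $\cF$-measurable. On $E_y^+$ we have $\tau\le a$ and $\tau'\le a'$, so the extension does not
affect them. On that event $U\omega\le C(1+Z/d)^2$, and Fourier inversion gives
$|U\chi|\le\int_{-\pi}^\pi|\hat\chi(\theta)|\Phi(\theta)\,d\theta$. Write $\varrho=y/\sqrt d$. We show
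below that
\begin{gather}
\|P(E_y^+\mid\cF)\|_2\le Cy^2/L,\qquad P(E_0)\le Cy_0^2/L,\label{eq:a}\\
\|Z\|_8\le C\varrho d,\label{eq:b}\\
E\Phi(\theta)\le C\exp\{-c\varrho\,(1\wedge d^2\theta^2)\}.\label{eq:c}
\end{gather}
Since $\Phi^4\le\Phi$, \eqref{eq:chi} and \eqref{eq:c} give
$\int|\hat\chi(\theta)|\,\|\Phi(\theta)\|_4\,d\theta\le C\varrho^{-5}/d$. By H\"older's inequality,
\[
E\big[(U\omega)|U\chi|;E_y^\pm\big]\le C\,\frac{\varrho^2d}{L}\cdot\varrho^2\cdot\frac{\varrho^{-5}}d
=\frac{C}{\varrho L}.
\]
The sum over $y$ is at most $C/L$. On $E_0$ we have $(U\omega)|U\chi|\le C/d$. This proves
\eqref{eq:goal}, given the three estimates.

\emph{Step 4: proof of \eqref{eq:a}.} On $E_y^+$, one arm stays at most $2y$ and one arm stays at
least $-2y$. A single arm does both with probability at most $Ce^{-cL/y^2}$, and the square root
of this is at most $Cy^2/L$.

Suppose instead that the two constraints fall on different arms. Given $\tau$ and the path before
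$\tau$, the overshoot $O=Y_\tau-y$ is stochastically smaller than $|N(0,1)|$. By \eqref{eq:ballot},
the conditional probability given $\cF$ that $\tau\le a$ and $Y$ obeys its constraint is at most
\[
\Gamma=\mathbf 1\{\tau\le a\}\Big(1\wedge\frac{C(y+O)}{\sqrt{a-\tau+1}}\Big).
\]
For integers $1\le v\le a/4$ we have $P(a-v<\tau\le a)\le Cy\sqrt v/a$. Indeed, the arm must first
stay at most $y$ until time $\lfloor a/2\rfloor$, which has probability at most $Cy/\sqrt a$. Its
position at time $a-v$ then has conditional density at most $C/\sqrt a$. That position must lie
below $y$ by less than the maximal rise in the next $v$ steps, whose mean is at most $C\sqrt v$.
Summing over dyadic $v$,
\[
E\Gamma^2\le\frac{Cy^2}a+C\sum_v\Big(1\wedge\frac{y^2}v\Big)\frac{y\sqrt v}{a}\le\frac{Cy^2}{L}.
\]
The same holds for $Y'$, and independence of the arms gives the first bound. The bound on
$P(E_0)$ follows from the same two cases, using \eqref{eq:ballot} directly.

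\emph{Step 5: proof of \eqref{eq:b}.} Let $s_1$ be the first time at which $Y$ makes a new
maximum, and $s_{i+1}$ the first such time from $s_i+d$ on. Every segment starts at a new maximum
before $\tau$. So each segment of a short pair lies in $[s_i,s_i+2d]$ for some $s_i<\tau$. Given
the path up to $s_i$, we have $Y_{s_i+d}\ge Y_{s_i}+\sqrt d$ with probability at least $c$, and
$\lceil2\varrho\rceil$ such successes carry the arm above $y$. The number of $s_i<\tau$ is thus
dominated by a sum of $\lceil2\varrho\rceil$ geometric variables, and its $L^8$ norm is at most
$C\varrho$. The segments of an arm are disjoint, and the same argument applies to $Y'$.

\emph{Step 6: proof of \eqref{eq:c}.} For an integer $l$, let $\cF_l$ be generated by the arms and
tags until each arm first exceeds $l$. Call an even $l\in[y/2,y-3]$ \emph{tight} if both arms are
then in $(l,l+1]$. For $1\le j\le d$, let $A_{l,j}\in\cF_{l+2}$ be the event that $l$ is tight and
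the following happen in turn.
\begin{itemize}
\item The next step of each arm is tagged, at level $l+1$.
\item The following step of $Y'$ is tagged, at level $l+2$.
\item The arm $Y$ makes $j$ steps within $(y/4,l+2]$, ending in $(l+1,l+2]$, and then a tagged step.
\end{itemize}
These events are disjoint in $j$, and $A_{l,j}$ produces a short pair with $\zeta-\zeta'=j$.

We claim that $P(A_{l,j}\mid\cF_l)\ge cj^{-3/2}$ when $l$ is tight. Each of the four tagged steps has
probability $\alpha$ and lands uniformly in its unit interval. For the $j$ steps of $Y$, it is
enough that they start in $(l+\frac54,l+\frac74)$, that their sum lies in $(-\frac14,\frac14)$, and
that the associated bridge stays in $[-C_0\sqrt j/4,0]$. The first two requirements have
probability at least $cj^{-1/2}$, and the bridge is independent of them. For large $C_0$, the range
of the bridge is at most $C_0\sqrt j/4$ with probability at least $1/2$. Cyclic shifts of its steps
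preserve its law and its range, and one of the $j$ shifts is nonpositive. So the third requirement
has probability at least $1/(2j)$, which proves the claim.

Let $\Phi_l=1-\sum_j\mathbf 1_{A_{l,j}}\{1-|\cos(j\theta/2)|\}$, so that $\Phi\le\prod_l\Phi_l$. For
$|\theta|\le\pi$ we have $\sum_{j\le d}\sin^2(j\theta/2)\ge cd(1\wedge d^2\theta^2)$. Hence
\[
E[\Phi_l\mid\cF_l]\le\exp(-\eta\,\mathbf 1\{l\text{ is tight}\}),\qquad
\eta=cd^{-1/2}(1\wedge d^2\theta^2).
\]
If $N$ is the number of tight levels, successive conditioning gives $E[\Phi e^{\eta N}]\le1$. Thus
$E\Phi\le e^{-c\eta y}+P(N<cy)$.

To bound the last term, let $l_1$ be the least even integer from $y/2$ on. Let $l_{i+1}$ be the least
even integer above the two positions at which the arms first exceed $l_i$. Given the past, the
two overshoots at $l_i$ are independent and stochastically smaller than $|N(0,1)|$. So both are
at most $1$ with probability at least $c$, and $l_{i+1}-l_i$ has Gaussian tails. Chernoff's bound
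gives $P(N<cy)\le Ce^{-cy}$ for small $c$. Since $y\ge\varrho$, this proves \eqref{eq:c}.
\end{proof}

We next allow a small drift. Under $P_\mu$ let $\xi\sim N(\mu,\mathbf I_L)$, and put
$I(\mu)=\Var_\mu\big(E_\mu[\ip\psi\xi\mid\cM]\big)$.

\begin{lem}\label{lem:drift}
For every admissible pair, $I(\mu)\le Cd\,(d/L+|\mu|^2)$.
\end{lem}

\begin{proof}
Since $I(\mu)\le|\psi|^2$, we may assume $|\mu|\le1$. Let $V=\ip\psi\xi$, $\Lambda=dP_\mu/dP_0$ and
$\bar\Lambda=E_0[\Lambda\mid\cM]$. By Bayes' formula, with all norms under $P_0$,
\[
I(\mu)^{1/2}\le\big\|E_0[\Lambda\bar\Lambda^{-1/2}V\mid\cM]\big\|_2
\le\big\|E_0[V\mid\cM]\big\|_2+\|V\|_4\,\|\Lambda\bar\Lambda^{-1/2}-1\|_4 .
\]
Now $|\Lambda\bar\Lambda^{-1/2}-1|\le\bar\Lambda^{-1/2}(|\Lambda-1|+|\bar\Lambda-1|)$. By the inequalities
of H\"older and Jensen, the last norm is at most $2\|\Lambda^{-1/2}\|_8\|\Lambda-1\|_8\le C|\mu|$.
Proposition \ref{prop:info} finishes the proof.
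\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $\sigma=1$, write $X^{(q)}=\sqrt rF+\sqrt{1-r}B^{(q)}$, and use units in which one step has
variance $1$. We have $\lambda/2\le pr\le\lambda$ and $r\le1/L\le1/2$. In stamp $i-1$, let
$h\sim N(0,\mathbf I_L)$ be the steps of $F$ and $\varepsilon^{(q)}$ those of $B^{(q)}$. After
division by $\sqrt{1-r}$, stock $q$ has steps $\xi^{(q)}=\beta h+\varepsilon^{(q)}$, where
$\beta^2=r/(1-r)\le2r$.

Reveal all steps of $F$ and of the $B^{(q)}$ outside this stamp, and the total return of each stock
over it. This can only lower the optimal risk. The data then consist of the $\sigma$-fields
$\cM^{(q)}$ of the walks with steps $\xi^{(q)}$, together with independent variables on which we
condition.

We use the argument behind the van Trees inequality \citep{GL}. The Gaussian variable
$V=\beta\sum_q\ip\psi{\varepsilon^{(q)}}-\ip\psi h$ is uncorrelated with all the $\xi^{(q)}$, and hence
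independent of the data. So for any square-integrable estimator $\hat\ell$ of a linear functional
$\ell(h)$, we have $E[\{\hat\ell-\ell(h)\}V]=\ell(\psi)$. In this identity we may replace $V$ by
its conditional expectation given $h$ and the data. The stocks are independent given $h$, so that
conditional expectation has second moment $|\psi|^2+p\beta^2EI(\beta h)$. By the Cauchy--Schwarz
inequality and Lemma \ref{lem:drift},
\begin{equation}\label{eq:vt}
E\{\hat\ell-\ell(h)\}^2\ge\frac{c\,\ell(\psi)^2}{d\,\{1+\lambda(d/L+rL)\}}.
\end{equation}

Let $K_*=\min\{L,\lambda,1/(rL)\}$. Since $rL\le p^{-\epsilon}$, we have
$K_*\ge(\lambda\wedge L)^\epsilon$. Let $d$ run over the powers of $2$ in $[L/K_*,L/100]$, and $t_0$
over the odd multiples of $d$ for which $(t_0,d)$ is admissible. There are at least $\log_2K_*-8$
values of $d$, and at least $cL/d$ values of $t_0$ for each. The Haar vectors
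\[
H=(2d)^{-1/2}\big(\mathbf 1_{(t_0,t_0+d]}-\mathbf 1_{(t_0-d,t_0]}\big)\in\mathbb R^L
\]
are orthonormal, and each has sum zero.

Let $D^F\in\mathbb R^L$ be the returns \eqref{eq:D} of $F$. Up to a revealed quantity,
$-\ip H{D^F}$ equals $\ell(h)=\sum_jH_j(h_1+\dots+h_j)$. We have $\psi(s)=0$ for $s\le t_0$, and
$\psi(t_0+j)=\binom{j+1}2d^{-2}$ for $1\le j\le d$. Therefore
\[
\ell(\psi)=(2d)^{-1/2}\binom{d+3}4d^{-2}\ge cd^{3/2}.
\]
In our range of $d$ we have $1\le\lambda d/L$ and $rL\le d/L$, so the right side of \eqref{eq:vt} is
at least $cdL/\lambda$. By Bessel's inequality, every estimator of $D^F$ satisfies
\[
L^{-2}E|\widehat D^F-D^F|^2\ge c\,(\log_2K_*-8)/\lambda .
\]
Finally, $\bw^\T\bD_{i,j}-\sqrt{pr}\,D^F_j$ has variance at most $L$, while $\bw^\T\bD_{i,j}$ has variance
$\lambda L$. Taking $\widehat D^F=\hat d/\sqrt{pr}$ gives $\cR(\hat d)\ge(c\log K_*-C)/\lambda$. This
proves the theorem when $C_\epsilon$ is large.
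\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tick}]
(i) Use units in which $\Var z_t=1$. List the $\bw^\T\bD_{i,j}$ in time order. The differences of
successive terms are $z_{t+L}-z_t$ for $2\le t\le(n-1)L$. Theorem \ref{thm:upper} with $K=L$ provides
estimates of them with total mean squared error at most $nL\eta$, where
$\eta=C\kappa L\log(L)/\lambda\to0$.

Split the stamps $2,\dots,n$ into groups of $b$ consecutive stamps. Set $\hat z_t=0$ on the at most
$b$ stamps that are in no group. Within a group, let $\bar z_t$ be the mean of the $b$ returns
whose index is congruent to $t$ modulo $L$. Then $z_t-\bar z_t$ is a combination of $b-1$ of the
above differences, with coefficients in $[-1,1]$. Let $\hat z_t$ be the same combination of their
estimates. Since $E\bar z_t^2=1/b$, we get $\cR'\le C(1/b+b^2\eta+b/n)$. Now let $b\to\infty$ slowly.

(ii) In any stamp, apply \eqref{eq:vt} with $d=1$ and $\ell(h)=h_{t_0+1}$. Then $\ell(\psi)=1$, and
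the denominator is bounded because $\lambda rL\le\lambda^2L/p$. So a fixed fraction of the steps of
$F$ are estimated with mean squared error bounded away from zero. Since $\lambda\to\infty$, the
standardized $z_t$ differ from the steps of $F$ by $o(1)$ in $L^2$, and the claim follows.
\end{proof}

\section{Proof of Theorem \ref{thm:eig}}

Use units in which one step has variance $1$. The function $g$ is unchanged when a constant is
added to the prices, so it depends only on the steps within one stamp. By the proof of
Proposition \ref{prop:chaos}, it is odd, and its first chaos is $g_1=(kL^{-1}\ip{Q_{2k}}S)_{k\le K}$.
By Lemma \ref{lem:poly}, the covariance matrix of $g_1$ has norm at most $1$ and trace $\nu\ge cK$.
By \eqref{eq:coef}, and because $|g|\le4K^2|S|/L$,
\[
E|g|^2\le CK^2\log(2K)\le C\lambda,\qquad E|g|^4\le CK^8 .
\]
The assumptions give $\lambda\le2pr$, $rK\le r\lambda\le1$ and $3r\le1$.

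Let $h$ be the steps of $F$ in stamp $i$. Given $h$, the vectors $g(\mathcal T^{(q)}_i)$ are
independent with common mean $\mu=T_{\sqrt r}\,g(h)=\sqrt r\,g_1(h)+\tilde\mu$. By Lemma \ref{lem:gauss},
\[
\|\tilde\mu\|_4^2\le\|T_{\sqrt{3r}}(g-g_1)\|_2^2\le(3r)^3E|g|^2\le Cr^2 .
\]
Since $\|g_1\|_4^2\le CK$ and $\Var|g_1|^2\le2K$, it follows that
\[
\big|E|\mu|^2-r\nu\big|\le Cr^2,\qquad\|\mu\|_4^2\le CrK,\qquad\Var|\mu|^2\le Cr^2K .
\]

Given $h$, both $|\bar g_i-\mu|^2$ and $|\bar g_i'-\mu|^2$ have mean at most
$v:=(3/p)\,T_{\sqrt r}(|g|^2)(h)$. By Lemma \ref{lem:gauss} and H\"older's inequality,
\[
\|v\|_2\le\frac3p\,\big\||g|^2\big\|_{1+r}
\le\frac3p\big\{(E|g|^2)^{1-r}(E|g|^4)^r\big\}^{1/(1+r)}\le\frac{C\lambda}p\le Cr ,
\]
where we used $K^r\le e$. The variable $\Xi_i=\ip{\bar g_i}{\bar g_i'}$ has conditional mean $|\mu|^2$ and
conditional variance at most $2|\mu|^2v+v^2$. Hence $|E\Xi_i-r\nu|\le Cr^2$ and $\Var\Xi_i\le Cr^2K$.
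The $\Xi_i$ are independent, so
\[
E\Big(\frac1{nr\nu}\sum_i\Xi_i-1\Big)^2\le\frac C{nK}+\frac{Cr^2}{K^2}\le\frac C{nK}+\frac C{pK^2}.
\]
In the original units, this is the relative error with which the second term of $\hat\lambda_1$
estimates $\sigma^2(p-1)r=\lambda_1-\sigma^2$. The first term $\hat\sigma^2$ is unbiased for $\sigma^2$.
It has variance at most $C\sigma^4/n$, because the $\Delta\overline X_i^{(1)}$ are Gaussian and
$1$-dependent. So it contributes at most $C/(n\lambda^2)\le C/(nK)$.\qed

\section{Useful lemmas}

\begin{lem}\label{lem:visits}
Let $S$ be a standard walk, and let $J$ be an interval of length $y>0$ at distance $z$ from $0$.
For integers $a\ge0$ and $d\ge1$, the number $N$ of points $S_1,\dots,S_a$ in $J$ satisfies
\[
P(N<d)\le C(z+y+d/y)/\sqrt{a+1}.
\]
In particular, for $z\ge0$,
\begin{equation}\label{eq:ballot}
P\Big(\max_{s\le a}S_s\le z\Big)\le C(z+1)/\sqrt{a+1}.
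\end{equation}
\end{lem}

\begin{proof}
We may assume $a\ge1$ and $y\le\sqrt a$. Let $G(u)$ be the mean of $N$ for the walk started at $u$.
Its maximum $G^*$ is attained at the centre of $J$, and $G^*\ge aP(|S_a|\le y/2)\ge cy\sqrt a$. Since
$\sum_{s\ge1}|u|s^{-3/2}e^{-u^2/(2s)}$ is bounded in $u$, the function $G$ is $Cy$-Lipschitz. The
strong Markov property at the $d$th visit gives $G(0)\le d+P(N\ge d)G^*$. Therefore
\[
P(N<d)\,G^*\le d+G^*-G(0)\le d+Cy(z+y).
\]
For \eqref{eq:ballot}, take $J=(z,z+1]$ and $d=1$.
\end{proof}

\begin{lem}\label{lem:poly}
For $f,f'\in\mathbb R^m$,
\begin{equation}\label{eq:dirichlet}
\sum_{j=1}^{m-1}j(m-j)(f_{j+1}-f_j)(f'_{j+1}-f'_j)=\sum_ll(l+1)\ip{Q_l}f\ip{Q_l}{f'} .
\end{equation}
If $S=(S_1,\dots,S_m)$ is a standard walk, then for all real $a_l$ and for $1\le k\le m-2$,
\begin{equation}\label{eq:var}
\Var\sum_{l\ge1}a_l\ip{Q_l}S\le\frac{m^2}4\sum_{l\ge1}\frac{a_l^2}{l(l+1)},\qquad
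\Var\ip{Q_k}S\ge\frac{m^2-(k+1)^2}{16(k+1)^2}.
\end{equation}
\end{lem}

\begin{proof}
The symmetric operator defined by the left side of \eqref{eq:dirichlet} maps $j^l$ to $l(l+1)j^l$
plus terms of lower degree. This gives \eqref{eq:dirichlet}.

Now take $f=\sum_{l\ge1}a_lQ_l/\{l(l+1)\}$ and $f'=S$. The first variance in \eqref{eq:var} equals
$\sum_jj^2(m-j)^2(f_{j+1}-f_j)^2$. Bound one factor $j(m-j)$ by $m^2/4$ and use \eqref{eq:dirichlet} again.

By summation by parts, the second variance is $|B|^2$, where $B(j)=\sum_{l\le j}Q_k(l)$ is a
polynomial of degree $k+1$. Let $b_l$ be the ratio of the leading coefficients of $Q_{l-1}$ and $Q_l$.
Then $|B|^2\ge\ip B{Q_{k+1}}^2=b_{k+1}^2/(k+1)^2$. The classical value
$b_l^2=l^2(m^2-l^2)/\{4(4l^2-1)\}$ \citep[Section 2.8]{Sze} completes the proof.
\end{proof}

\begin{lem}[{\citealp[Chapters 4 and 5]{Jan}}]\label{lem:gauss}
Let $\xi,\xi'$ be jointly Gaussian standard vectors with cross-covariance $\rho\mathbf I$. Let
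$f=\sum_sf_s$ be the Wiener chaos expansion of a square-integrable function. Then
$E[f(\xi)\mid\xi']=T_\rho f(\xi')$, where $T_\rho f=\sum_s\rho^sf_s$. Moreover,
$\|T_\rho f\|_b\le\|f\|_a$ whenever $1<a\le b$ and $\rho^2(b-1)\le a-1$.
\end{lem}

The last inequality extends to vector-valued $f$, because $|T_\rho f|\le T_\rho|f|$.

\end{document}
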